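# Minimax estimation of circular trend surfaces under wrapped Gaussian errors with large variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A field of directions is usually smoothed by fitting its sine and cosine separately. We study how far this method can be improved when the design is random and the errors form a wrapped stationary Gaussian process with known covariance, variance $\sigma^2$, and range proportional to the spacing of the design. The sample size tends to infinity first, and $\sigma$ afterwards. The asymptotic variance of the sine–cosine estimator then grows like $e^{\sigma^2}$. Under regularity conditions that cover the whole Matérn family, we prove that the corresponding minimax constant is $\exp\{\lambda\sigma^2+o(\sigma^2)\}$. Here $\lambda$ is the infimum of the variances of integer combinations of values of the standardized process whose coefficients do not sum to zero. For Matérn smoothness $\nu\le1/2$, including the exponential model, $\lambda=1$, and the known variance formula is a local minimax lower bound for the kernel-smoothed trend, up to a factor tending to one. For $\nu>1/2$, and for integrable rational quadratic models, $\lambda=0$. In that case, smoothing integer combinations of angles gains a factor $\exp\{\sigma^2+o(\sigma^2)\}$ in sample size.

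*Keywords:* Angular risk, Fisher information, Hypermetric inequalities, Spatial correlation, Wrapped Gaussian process

## 1 Introduction

Wave and wind directions are angles recorded over a region, and nearby records tend to be dependent. A standard model for this dependence is the wrapped Gaussian process of Jona-Lasinio et al. (2012). Its variance need not be small. In a study of the Indian Ocean, Hazra (2026) obtained a preliminary estimate $\sigma\approx1.92$, and used a Matérn correlation with smoothness one.

The trend of such data can be estimated without a parametric form. Di Marzio et al. (2013) smoothed the sine and the cosine of the response and combined the two fits with an arctangent. Meilán-Vila et al. (2024) extended this *sine–cosine estimator* to spatially correlated errors and gave a formula for its asymptotic variance. They named the exponential and rational quadratic models as examples of correlation functions, and used wrapped Gaussian errors in simulations. Minimax rates for independent circular responses were obtained by Nguyen et al. (2022), and mean directions under long memory were studied by Beran and Ghosh (2020). These works do not determine whether another use of spatially dependent angles could give a much smaller variance.

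We answer this question for wrapped Gaussian errors with large variance, under a random design, a shrinking correlation range, and the regularity conditions of Section 3. An integer combination of angles is again an angle, and it can be less noisy than a single observation. We show that the least noisy combination determines the exponential growth of the minimax risk. The two correlation models mentioned above fall at opposite extremes. If the underlying Gaussian correlation is exponential, even the leading constant in the variance formula cannot be improved. If it is rational quadratic, the exponential growth can be removed altogether.

Short integer vectors are known to govern wrapped Gaussian laws (Micciancio and Regev 2007), and integer combinations of small variance are exploited in source coding (Ordentlich and Erez 2017). The closest result we know is Proposition 3.6 of Cho and Jang (2026). On a torus of fixed dimension, it expresses the Fisher distance to uniformity at large covariance in terms of the shortest lattice vectors. In our problem the dimension of the torus is the sample size, and the design contains arbitrarily close points, so the joint law is never close to uniform. For the lattice free field, Garban and Sepúlveda (2020) studied the different problem of recovering the field from its wrapped values, building on Fröhlich and Spencer (1981).

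The model and the estimators are described in Section 2. Section 3 states the results, and Section 4 applies them to common correlation models. Section 5 discusses their limitations. All proofs are in the Appendix.

## 2 Regression model and estimators

We write $\mathcal H_m$ for the Hessian of $m$, $|H|$ for the determinant of a matrix $H$, and $\hat u(\omega)=\int e^{-\mathrm i\omega^\top z}u(z)\,dz$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$ or $\sigma$.

### 2.1 A regression model with wrapped Gaussian errors

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$, and put $Z_i=n^{1/d}X_i$. Let $W$ be a centered stationary Gaussian process with unit variance and correlation function $\rho$, independent of the design. We observe the design and
$$\Theta_i=[m(X_i)+\sigma W(Z_i)]\pmod{2\pi},\qquad i=1,\dots,n. \tag{1}$$
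The scaling keeps $n$ times the integral of the correlation fixed, as in assumption (A5) of Meilán-Vila et al. (2024). For $d\ge3$, the tail condition in that assumption must be read with $n^{1/d}$ in place of $n^{1/2}$.

Fix a point $x_0$. Let $\mathcal M$ be the class of $C^2$ functions $m:\mathbb R^d\to\mathbb R$ with $\|\nabla m\|\le1$ and $\|\mathcal H_m\|\le1$. The minimax angular risk is
$$R_n(\sigma)=\inf_{\tilde m}\sup_{m\in\mathcal M}\mathbb E\{1-\cos[\tilde m-m(x_0)]\},$$
where the estimators $\tilde m$ may use $\sigma$ and $\rho$. Define
$$V_-(\sigma)=\liminf_{n\to\infty}nR_n(\sigma)^{(d+4)/4},\qquad V_+(\sigma)=\limsup_{n\to\infty}nR_n(\sigma)^{(d+4)/4}.$$
Thus $R_n$ lies asymptotically between $(V_-/n)^{4/(d+4)}$ and $(V_+/n)^{4/(d+4)}$. Ratios of such constants are ratios of the sample sizes needed for a given accuracy.

### 2.2 Nonparametric regression estimators

Let $K$ be a kernel, $H$ a bandwidth matrix, $K_H(x)=|H|^{-1}K(H^{-1}x)$, and $\nu_0=\int K^2$. In model (1), the mean resultant length of the errors is $e^{-\sigma^2/2}$, and the covariance of their sines is $e^{-\sigma^2}\sinh(\sigma^2\rho)$. The variance of the sine–cosine estimator in Theorem 1 of Meilán-Vila et al. (2024) therefore has leading term
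$$\frac{\nu_0V_0(\sigma)}{n|H|f(x_0)},\qquad V_0(\sigma)=\sinh\sigma^2+f(x_0)\int\sinh[\sigma^2\rho(z)]\,dz. \tag{2}$$
Balancing it against the squared bias gives an error of order $(V_0/n)^{4/(d+4)}$. Hence $V_0$ is the benchmark for $V_\pm$.

To construct competitors, call a finitely supported function $q:\mathbb R^d\to\mathbb Z$ a *pattern*. Put
$$\bar q=\sum_zq(z),\qquad Q(q)=\sum_{z,z'}q(z)q(z')\rho(z-z').$$
We use the same notation for real-valued $q$, and write $q(G)=\sum_{z\in G}q(z)$. The central quantity is
$$\lambda(\rho)=\inf\{Q(q):q\text{ is a pattern and }\bar q\ne0\}\in[0,1]. \tag{3}$$

Fix a pattern with values $q_1,\dots,q_N$ at $y_1,\dots,y_N$ and $\bar q\ge1$, and fix $v>Q(q)$. Choose disjoint balls $B_j$ centered at $y_j$, so small that $Q$ stays below $v$ when each $y_j$ moves within $B_j$. After a translation, the balls lie in a cube $[0,L)^d$.

Call a tile $\tau+[0,L)^d$, $\tau\in L\mathbb Z^d$, *usable* if each $\tau+B_j$ contains some $Z_i$. Let $i(\tau,j)$ be the smallest such index, and let $v_\tau\le v$ be the value of $Q$ at the selected points. For a usable tile, set
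$$T_\tau=\exp\Big\{\mathrm i\sum_jq_j\Theta_{i(\tau,j)}+\frac{\sigma^2v_\tau}2\Big\},\qquad \bar X_\tau=\frac1{\bar q}\sum_jq_jX_{i(\tau,j)}.$$

For a bandwidth $h$, consider nonnegative weights on the usable tiles with $\|\bar X_\tau-x_0\|\le h$. Choose them to minimize $\sum w_\tau^2$ subject to $\sum w_\tau=1$ and $\sum w_\tau\bar X_\tau=x_0$. Put $\hat T=\sum w_\tau T_\tau$, or $\hat T=1$ if no such weights exist. The *pattern estimator* is the solution of
$$\bar q\,\tilde m=\arg\hat T\pmod{2\pi} \tag{4}$$
nearest to a pilot estimate. The pilot is given by the same construction with a single point of weight one and bandwidth $\sqrt h$.

## 3 Theoretical results

### 3.1 Asymptotic minimax risk

The first two conditions below are assumed throughout. The others are imposed only where stated.

- **(B1)** The density $f$ is bounded, and it is continuous and positive at $x_0$.
- **(B2)** The function $\rho$ is continuous, $\int\rho>0$, and $|\rho(z)|\le C(1+\|z\|)^{-d-\gamma}$ for some $\gamma>0$.
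- **(B3)** *Smooth case.* For some unit vector $\mathbf e$, $1-\rho(t\mathbf e)=o(t)$ as $t\downarrow0$.
- **(B4)** *Rough case.* For some $\alpha\in(0,1]$, $1-\rho(z)\le C\|z\|^\alpha$ and $\hat\rho(\omega)\ge c(1+\|\omega\|)^{-d-\alpha}$. Outside the unit ball, $\rho$ is $C^{d+1}$, and its derivatives of orders $0,\dots,d+1$ are bounded by $Ce^{-c\|z\|}$.
- **(B5)** *Exponential mixtures.* For a probability measure $\mu$ on $(0,\infty)$, $\rho(z)=\int e^{-a\|z\|}\mu(da)$.

By (B2), $\hat\rho$ is positive near zero, so $\rho$ is strictly positive definite and $|\rho(z)|<1$ for $z\neq0$. Since $|\sinh(\sigma^2\rho)|\le|\rho|\sinh\sigma^2$, dominated convergence gives
$$V_0(\sigma)\le C\sinh\sigma^2\quad(\sigma>0),\qquad V_0(\sigma)\sim\tfrac12e^{\sigma^2}\quad(\sigma\to\infty). \tag{5}$$

**Theorem 1.** *Assume (B1), (B2), and either (B3) or (B4). Then*
$$\lim_{\sigma\to\infty}\frac{\log V_-(\sigma)}{\sigma^2}=\lim_{\sigma\to\infty}\frac{\log V_+(\sigma)}{\sigma^2}=\lambda(\rho).$$
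*Every exponent larger than $\lambda(\rho)$ is achieved by a pattern estimator (4).*

**Proposition 1.** *Under (B2) and (B3), $\lambda(\rho)=0$. Under (B5), $\lambda(\rho)=1$.*

**Remark 1.** The inequalities $Q(q)\ge1$ for $\bar q=1$ are the hypermetric inequalities for the semivariogram $1-\rho$. Their validity for metrics generated by random cuts is classical (Deza and Laurent 1997), and the second part of Proposition 1 is a version of that fact. Matheron introduced related inequalities for covariances of binary fields; see Lachièze-Rey (2013). A Gaussian process need not satisfy them. In the setting of Theorem 1, one violation makes (2) exponentially suboptimal.

### 3.2 Efficiency of the sine–cosine estimator

For exponential mixtures, the lower bound can be made exact. Let
$$m_H=\int K_H(x-x_0)m(x)\,dx.$$
For a symmetric kernel, $m_H-m(x_0)$ has the same leading term as the bias of the local linear sine–cosine estimator in model (1). Taking $m_H$ as the target therefore isolates the variance.

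Call a sequence of symmetric positive definite matrices $H$ *admissible* if $H\to0$ and $\epsilon_n:=n^{-1/d}\|H^{-1}\|\to0$.

**Theorem 2.** *Assume (B1), (B2), (B4) and (B5).*

*(a) There is $c>0$ such that $V_-(\sigma)\ge cV_0(\sigma)$ for every $\sigma>0$.*

*(b) Let $K$ be a bounded, compactly supported density, and let $H$ be admissible. Let $b_n\to0$ with $n|H|b_n^2\to\infty$. For $m_0\in\mathcal M$, put $\mathcal N_n=\{m_0+u:u\in C_c^\infty,\ \|u\|_\infty\le b_n\}$. Then*
$$\liminf_{\sigma\to\infty}\ \liminf_{n\to\infty}\ \inf_{\tilde m}\sup_{m\in\mathcal N_n}\frac{2\,\mathbb E\{1-\cos(\tilde m-m_H)\}}{\nu_0V_0(\sigma)/\{n|H|f(x_0)\}}\ \ge\ 1.$$

**Remark 2.** The infimum includes likelihood-based and unwrapping methods that know the covariance. At large variance, in the sense of part (b), none of them improves on the variance of a method that ignores it.

## 4 Illustration with common correlation models

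The Matérn correlation with smoothness $\nu$ and unit range is proportional to $\|z\|^\nu\mathcal K_\nu(\|z\|)$, where $\mathcal K_\nu$ is the modified Bessel function. It satisfies (B2) for every $\nu>0$, (B3) for $\nu>1/2$, and (B4) with $\alpha=2\nu$ for $\nu\le1/2$.

Condition (B5) is immediate for the exponential model, $\nu=1/2$. For $\nu<1/2$, it follows from the standard representation
$$t^\nu\mathcal K_\nu(t)=c_\nu\int_1^\infty e^{-at}(a^2-1)^{-\nu-1/2}\,da.$$
The rational quadratic model $(1+\|z\|^2)^{-\beta}$ satisfies (B2) and (B3) when $\beta>d/2$. None of these conditions depends on the range. The results of Section 3 thus give a threshold at the exponential model.

**Corollary 1.** *Assume (B1). For a Matérn correlation, in any dimension and with any fixed range,*
$$\sup_{\sigma>0}\frac{V_0(\sigma)}{V_-(\sigma)}<\infty\quad\Longleftrightarrow\quad\nu\le\frac12.$$
*For $\nu>1/2$, and for rational quadratic models with $\beta>d/2$, one has $V_0/V_\pm=\exp\{\sigma^2+o(\sigma^2)\}$ as $\sigma\to\infty$.*

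Three observations already show the difference. Give weights $1,-1,1$ to collinear points with spacing $t$. For the exponential model, $Q=1+2(1-e^{-t})^2>1$. For the Matérn model $(1+\|z\|)e^{-\|z\|}$ and $t=1/2$,
$$Q=3-6e^{-1/2}+4e^{-1}\approx0.83.$$

Every exponent in $[0,1]$ occurs in Theorem 1. To see this, consider
$$\rho_\vartheta(z)=\vartheta e^{-\|z\|}+(1-\vartheta)(1+\|z\|)e^{-\|z\|},\qquad0\le\vartheta\le1,$$
which satisfies (B4) for $\vartheta>0$. By (3), $\lambda(\rho_\vartheta)$ is an infimum of affine functions of $\vartheta$. It is concave and upper semicontinuous on $[0,1]$, hence continuous. Its values at the endpoints are $0$ and $1$.

## 5 Conclusions, limitations, and further research

Under our assumptions, the possible improvement over sine–cosine smoothing at large variance is decided by the integer minimization (3). In the Matérn family there is no first-order improvement for $\nu\le1/2$, and there is an exponential one for $\nu>1/2$.

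The order of the limits matters, since $\rho$ is fixed and $n$ tends to infinity before $\sigma$. The constants for a pattern estimator may be very large, because the required configurations are rare. We therefore make no claim of practical gains at moderate variance. When $\lambda=0$, the exact subexponential order of $V_\pm$ remains undetermined. Unknown covariances, grid designs and projected Gaussian errors are not treated.

## Appendix. Proofs

### A.1 Proof of Proposition 1

Assume (B2) and (B3). We apply randomized rounding (Raghavan and Thompson 1987) to an average along a segment. Let $y_j=jL\mathbf e/N$ for $0\le j<N$, and let $\xi_j$ be independent Bernoulli variables with means $1-j/N$. The pattern
$$q=\mathbf 1_{y_0}+\sum_{j=1}^{N-1}\xi_j(\mathbf 1_{y_j}-\mathbf 1_{y_{j-1}})$$
has $\bar q=1$ and $\mathbb Eq(y_j)=1/N$. By independence,
$$\lambda(\rho)\le\mathbb EQ(q)\le Q(\mathbb Eq)+\tfrac N2\{1-\rho(L\mathbf e/N)\}.$$
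Letting $N\to\infty$ gives $\lambda(\rho)\le L^{-2}\int_0^L\int_0^L\rho((t-t')\mathbf e)\,dt\,dt'$. The right side tends to zero as $L\to\infty$.

The second assertion is the case $\mathcal G=\emptyset$ of the next lemma.

**Lemma 1.** *Assume (B5). Let $q$ be a pattern with $\bar q\ne0$, and let $0<\delta\le1$. Let $\mathcal G$ consist of points of its support, each at distance at least $\delta$ from all other points of the support. With $M=\sum_{z\in\mathcal G}q(z)^2$,*
$$Q(q)\ge1+c\,\delta^{2d+2}(M-1)_+.$$

*Proof.* First let $\rho(z)=e^{-a\|z\|}$. Take a stationary isotropic Poisson hyperplane process that cuts a unit segment $a$ times on average. Two points lie in the same cell with probability $\rho(z-z')$; see Lantuéjoul (2002). Hence
$$Q(q)=\mathbb E\sum_{\text{cells }A}q(A)^2.$$
The sum is at least one, since the integers $q(A)$ add up to $\bar q\ne0$.

For $z\in\mathcal G$, let $E_z$ be the event that the cell of $z$ lies in the open ball of radius $\delta$ about $z$. Take a regular simplex with center $z$ and circumradius $\delta/2$. Its $d+1$ facet hyperplanes have disjoint neighborhoods, each of intensity at least $ca\delta$, such that $E_z$ holds whenever all of them are occupied. Thus
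$$\mathbb P(E_z)\ge\pi_a:=(1-e^{-ca\delta})^{d+1}.$$
Increasing events of a Poisson process are positively correlated (Last and Penrose 2018, Theorem 20.4), so $\mathbb P(E_z\cap E_{z'})\ge\pi_a^2$.

On $E_z$, the cell of $z$ contains no other point of the support. The sum over cells is therefore at least $\max(1,F)$, where $F=\sum_{z\in\mathcal G}q(z)^2\mathbf 1_{E_z}$. For any $z_0\in\mathcal G$,
$$Q(q)\ge1+\mathbb E[(F-1)\mathbf 1_{E_{z_0}}]\ge1+\pi_a^2(M-1).$$
Finally integrate over $\mu$, using $1-e^{-ca\delta}\ge\delta(1-e^{-ca})$. ∎

### A.2 Risk of the pattern estimator

**Lemma 2.** *Under (B1) and (B2), for each $v>\lambda(\rho)$, a pattern estimator gives $V_+(\sigma)\le C_v\sigma^2e^{v\sigma^2}$ for all $\sigma\ge1$.*

*Proof.* Choose $q$ with $\bar q\ge1$ and $Q(q)<v$. Constants may depend on this choice. Put $V=\sigma^2e^{v\sigma^2}$ and $h=(V/n)^{1/(d+4)}$.

*Weights.* Take small disjoint balls $A_0,\dots,A_d\subset\{\|x\|\le1/2\}$ around the vertices of a regular simplex centered at zero. Choose them so that zero is in the convex hull of any points taken one from each ball of twice the radius. Let $N_l$ count the usable tiles with $n^{-1/d}\tau\in x_0+hA_l$.

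Each such tile is usable with probability tending uniformly to $\prod_j(1-e^{-f(x_0)\mathrm{vol}(B_j)})>0$. Hence $\mathbb EN_l\ge2cnh^d$ for large $n$. Resampling one design point changes $N_l$ by at most one, and only if its old or new position is within $h$ of $x_0$. The Efron–Stein inequality gives $\mathrm{Var}(N_l)\le Cnh^d$.

Thus all $N_l\ge cnh^d$, except with probability $C/(nh^d)$. On this event, average the $\bar X_\tau$ within each of the $d+1$ groups. Since $\bar X_\tau-n^{-1/d}\tau=o(h)$, a convex combination of these averages equals $x_0$. This gives feasible weights, so the optimal ones satisfy $\sum w_\tau^2\le C/(nh^d)$.

*Bias and variance.* Condition on a design in this event. Taylor expansion about $\bar X_\tau$ gives
$$\mathbb ET_\tau=\exp\Big\{\mathrm i\sum_jq_jm(X_{i(\tau,j)})\Big\}=e^{\mathrm i\bar qm(\bar X_\tau)}+O(n^{-2/d}).$$
The Hessian of $e^{\mathrm i\bar qm}$ is bounded uniformly over $\mathcal M$. Hence $|\mathbb E\hat T-e^{\mathrm i\bar qm(x_0)}|\le Ch^2$ for large $n$.

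Let $c_{\tau\tau'}$ be the covariance of the combinations of $W$ selected in two tiles. Then $|c_{\tau\tau'}|\le v$, and $\sup_\tau\sum_{\tau'}|c_{\tau\tau'}|\le C$ by (B2). Also,
$$|\mathrm{Cov}(T_\tau,T_{\tau'})|=|e^{\sigma^2c_{\tau\tau'}}-1|\le V|c_{\tau\tau'}|.$$
It follows that $\mathrm{Var}(\hat T)\le CV/(nh^d)$.

*Choice of the root.* Apply the same bounds to the pilot. Its bias tends to zero, so Chebyshev's inequality shows that it errs by $\pi/(2\bar q)$ or more with probability $O(1/(nh^{d/2}))=o(h^4)$, for fixed $\sigma$.

Suppose the pilot is more accurate than this, and let $\Delta=|\hat T-e^{\mathrm i\bar qm(x_0)}|$. If $\Delta<1$, then (4) selects the root nearest to $m(x_0)$, and the angular error is at most $\pi\Delta/2$. If $\Delta\ge1$, the loss is at most $2\Delta^2$. The risk is therefore at most $C\{h^4+V/(nh^d)\}+o(h^4)$, which proves the lemma. ∎

### A.3 From Fisher information to risk

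For a Schwartz function $\psi$ and admissible $H$, consider the submodel
$$m_t(x)=m_0(x)+t\psi(H^{-1}(x-x_0)).$$
Put $\psi_n(z)=\psi(H^{-1}(n^{-1/d}z-x_0))$ and $\psi_i=\psi_n(Z_i)$. Given the design, this is a location family on the torus with direction $(\psi_i)$. Its Fisher information, averaged over the design, is denoted by $J_n$. It depends on neither $t$ nor $m_0$. We repeatedly use the fact that Fisher information cannot increase under a randomized transformation that does not involve $t$.

The van Trees inequality (Gill and Levit 1995), with prior density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$, states that every estimator of $t$ has Bayes squared error at least $(J_n+\pi^2/b^2)^{-1}$. Consider a circular target $\beta_0+\beta t$, with $\beta$ fixed and $b\to0$. Projecting an estimator onto the short arc of possible targets cannot increase its loss. Therefore
$$\inf_{\tilde m}\sup_{|t|\le b}2\,\mathbb E\{1-\cos(\tilde m-\beta_0-\beta t)\}\ge\frac{(1-o(1))\beta^2}{J_n+\pi^2/b^2}. \tag{6}$$

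Suppose that $\psi(0)=1$ and $\limsup J_n/(n|H|)\le I$ for every admissible $H$. Take $m_0=0$, $H=h\mathbf I_d$ with $h^{d+4}=1/(nI)$, and $b=c_\psi h^2$. For small $c_\psi$ and large $n$, the submodel lies in $\mathcal M$. Then (6) gives $R_n\ge ch^4$, that is,
$$V_-(\sigma)\ge c/I. \tag{7}$$

For a Schwartz function $u$, let $\|u\|_\rho^2=(2\pi)^{-d}\int|\hat u|^2/\hat\rho$. Fourier inversion and the Cauchy–Schwarz inequality give, for real $q$,
$$\Big(\sum_zq(z)u(z)\Big)^2\le Q(q)\|u\|_\rho^2. \tag{8}$$
Consequently, even the unwrapped observations have information at most $\sigma^{-2}\|\psi_n\|_\rho^2$. If $\hat\psi$ has compact support, then $\|\psi_n\|_\rho^2\sim n|H|\int\psi^2/\int\rho$. By (7), conditions (B1) and (B2) imply
$$V_-(\sigma)\ge c\sigma^2\qquad(\sigma>0). \tag{9}$$

### A.4 The Fisher information at large variance

**Proposition 2.** *Assume (B1), (B2) and (B4). For all large $\sigma$, every $\psi\in C_c^\infty$ and every admissible $H$,*
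$$\limsup_{n\to\infty}\frac{J_n}{n|H|}\le I(\sigma)f(x_0)\int\psi^2,$$
*where $I(\sigma)=\exp\{-\lambda(\rho)\sigma^2+(\log\sigma)^{19}\}$. If (B5) also holds, one can take $I(\sigma)=(2+o(1))e^{-\sigma^2}$.*

The proof represents the errors as a mixture in which most observations are erased and the rest form small independent clusters. Comparison with erasures is a familiar idea; see Polyanskiy and Wu (2020). We then bound the information in a cluster, uniformly over the positions of its points. Revealing which observations were erased overstates the information, and the last step removes this excess.

**Lemma 3.** *Assume (B4). Let $G_1,\dots,G_J$ be finite sets at mutual distances at least $\varrho$, where $0<\varrho\le1$. For real $q$ supported on their union,*
$$Q(q)\ge c\varrho^\alpha\sum_j\frac{q(G_j)^2}{|G_j|}.$$

*Proof.* The lower bound on $\hat\rho$ and the inequality $\varrho(1+\|\omega\|)\le1+\varrho\|\omega\|$ give
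$$\|u\|_\rho^2\le C\varrho^{-d-\alpha}\sum_{|\beta|\le d+1}\varrho^{2|\beta|}\|\partial^\beta u\|_2^2. \tag{10}$$
Let $u_j$ be the indicator of the $\varrho/4$-neighborhood of $G_j$, mollified at radius $\varrho/8$. These functions have disjoint supports, $u_j=1$ on $G_j$, and $\|\partial^\beta u_j\|_2^2\le C|G_j|\varrho^{d-2|\beta|}$. Hence
$$\Big\|\sum_jt_ju_j\Big\|_\rho^2\le C\varrho^{-\alpha}\sum_j|G_j|t_j^2.$$
Apply (8) with $t_j=q(G_j)/|G_j|$. ∎

*Proof of Proposition 2.* Throughout, $\sigma$ is large. Densities on tori are taken with respect to the uniform probability measure.

**Step 1. Reduction to finite range.** Let $\chi$ be smooth and even, equal to one for $\|z\|\le1/2$ and zero for $\|z\|\ge1$. Put $r=C_0\log\sigma$. By (B4) and integration by parts, the Fourier transform of $\rho(z)\{1-\chi(z/r)\}$ has modulus at most
$$Ce^{-cr}(1+\|\omega\|)^{-d-1}\le\sigma^{-4}\hat\rho(\omega),$$
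provided $C_0$ is large enough. Thus $\Gamma(z)=\sigma^2(1-\sigma^{-4})\rho(z)\chi(z/r)$ is a covariance of range $r$. Its quadratic form satisfies
$$(1-2\sigma^{-4})\sigma^2Q(q)\le\Gamma[q]\le\sigma^2Q(q). \tag{11}$$
The original errors are obtained by adding independent noise to Gaussian errors with covariance $\Gamma$. It suffices to bound the information for the latter.

**Step 2. Erasures and clusters.** Set
$$p=r^{-3d},\qquad\delta=r^{-18},\qquad s=2\log(4/p).$$
Call $Z_i$ *isolated* if its distance from every other design point is at least $\delta$, and *crowded* otherwise. Let $\mathcal G$ index the isolated points. For $q$ supported on the design, write $M(q)=\sum_{i\in\mathcal G}q_i^2$.

Apply Lemma 3 with the isolated points as singletons and all crowded points as one set. This gives
$$\Gamma[q]\ge c\sigma^2\delta^\alpha M(q)\ge\sigma M(q). \tag{12}$$
Hence the form $\Gamma'[q]=\Gamma[q]-sM(q)$ satisfies
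$$(1-\eta)\Gamma[q]\le\Gamma'[q]\le\Gamma[q],\qquad\eta=Csr^{18}\sigma^{-2}\to0. \tag{13}$$
We may thus generate the errors from a Gaussian vector $Y$ with covariance $\Gamma'$, by adding independent $N(0,s)$ noise at each isolated point.

The wrapped $N(0,s)$ density equals $(1-p)+pg$, where
$$g(\theta)=1+\frac2p\sum_{k\ge1}e^{-sk^2/2}\cos k\theta=1+\tfrac12\cos\theta+O(p^3)\ge\tfrac14.$$
Give each index an independent coin with success probability $p$. An isolated point receives noise with density $g$ if its coin succeeds. Otherwise it receives uniform noise and is called *erased*.

Let $\mathcal S$ be the set of indices that are not erased, including all crowded ones. Join two of its points if their distance is less than $r$, and call the connected components *clusters*. Given the design and $\mathcal S$, the erased errors are independent and uniform, and the joint density of the errors is
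$$P_{\mathcal S}(\theta)=\prod_{\mathcal C}P_{\mathcal C}(\theta_{\mathcal C}).$$
Each factor is smooth, positive and even.

We claim that
$$\mathbb P(i\text{ lies in a cluster of }N\text{ points, }N'\text{ of them crowded}\mid Z_i)\le C^Nr^{d(N-1)}p^{N+2N'}. \tag{14}$$
Every crowded point has a crowded neighbor in its cluster at distance less than $\delta$. The cluster therefore has a spanning tree with at least $N'/2$ edges shorter than $\delta$. The number of choices of the other indices, the tree, its short edges and the crowded subset is at most
$$\binom{n-1}{N-1}N^{N-2}4^N\le C^Nn^{N-1}.$$
Each $Z_j$ has density at most $C/n$. Integrating from the leaves, each choice has probability at most
$$(Cr^d/n)^{N-1}(\delta/r)^{dN'/2}p^{N-N'}.$$
Since $(\delta/r)^{d/2}\le p^3$, (14) follows.

**Step 3. Information in one cluster.** Suppose that $\Lambda\le\sigma^2$ and
$$\Gamma'[q]\ge\Lambda\quad\text{for every pattern }q\text{ on the design with }\bar q\ne0. \tag{15}$$
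For a cluster of $N$ points, let $S_{\mathcal C}=-\sum_{i\in\mathcal C}\partial_i\log P_{\mathcal C}$ be the score for a common rotation. We show that, given the design and $\mathcal S$,
$$\mathbb ES_{\mathcal C}^2\le C^Ne^{-\Lambda}. \tag{16}$$

Let $\varrho=\sigma^{-2/\alpha}$. Join points of $\mathcal C$ at distance less than $\varrho$, obtaining components $G_1,\dots,G_J$. In each component choose a root and a spanning tree. By (B4), (11) and (13), the increment of $Y$ along a tree edge has variance at most $C\sigma^2\varrho^\alpha=C$.

The information can only increase if we remove the noise with density $g$ and reveal these real increments. Their law is unaffected by a common rotation. Given them, the values at the roots are Gaussian, with covariance form
$$\|k\|_*^2=\min\{\Gamma'[q]:q\in\mathbb R^{\mathcal C},\ q(G_j)=k_j\text{ for all }j\}.$$
Write $\bar k=\sum k_j$. Apply Lemma 3 to the sets $G_j$, and then to the single set $\mathcal C$ with $\varrho=1$. This yields
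$$\|k\|_*^2\ge c\sum_j\frac{k_j^2}{|G_j|},\qquad\|k\|_*^2\ge\frac{c\sigma^2\bar k^2}N. \tag{17}$$

For integer $k$, the minimizing $q$ consists of the weights $k_j$ at the roots plus a real combination of tree increments. Round the coefficients of that combination independently to neighboring integers, preserving their means. The expected value of $\Gamma'$ increases by at most $CN$. Hence (15) implies
$$\|k\|_*^2\ge\Lambda':=\Lambda-CN\qquad(k\in\mathbb Z^J,\ \bar k\ne0). \tag{18}$$

By (17), the conditional law of the roots has independent $N(0,c/|G_j|)$ variables as a convolution factor. A wrapped normal density with variance $w\le1$ is at least $e^{-\pi^2/(2w)}$. The wrapped density of the roots is thus at least $e^{-CN}$. Parseval's identity now gives
$$\mathbb ES_{\mathcal C}^2\le2e^{CN}\sum_{k\in\mathbb Z^J,\ \bar k>0}\bar k^2e^{-\|k\|_*^2}. \tag{19}$$

Split this sum into at most $2^J$ classes modulo two, a device used for closest-vector problems by Aggarwal et al. (2015). Let $k^0$ be a shortest vector with positive total in a class. For any $k$ in that class with $\bar k>0$, the vectors $(k+k^0)/2$ and $l=(k-k^0)/2$ are integer, and the first has positive total. By the parallelogram identity and (18),
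$$\|k\|_*^2\ge\tfrac12\big(\|k\|_*^2+\|k^0\|_*^2\big)\ge\Lambda'+\|l\|_*^2.$$
Put $y=\|k\|_*^2-\Lambda'\ge\|l\|_*^2$. The second bound in (17) gives
$$\bar k^2e^{-\|k\|_*^2}\le CN\sigma^{-2}(\sigma^2+y)e^{-\Lambda'-y}\le CNe^{-\Lambda'}e^{-\|l\|_*^2/2}.$$
The first bound in (17) gives $\sum_le^{-\|l\|_*^2/2}\le\prod_jC|G_j|^{1/2}\le C^N$. Substitution in (19) proves (16).

**Step 4. Summing over clusters.** Given the design, the density of the errors is a mixture of the $P_{\mathcal S}$. The score for $t$ is therefore
$$\mathbb E\Big[\sum_{\mathcal C}S^\psi_{\mathcal C}\ \Big|\ \theta\Big],\qquad S^\psi_{\mathcal C}=-\sum_{i\in\mathcal C}\psi_i\,\partial_i\log P_{\mathcal C}. \tag{20}$$
Let $\psi_{\mathcal C}$ be a value of smallest modulus among the $\psi_i$, $i\in\mathcal C$. Then $S^\psi_{\mathcal C}-\psi_{\mathcal C}S_{\mathcal C}$ is the score in the direction $(\psi_i-\psi_{\mathcal C})_{i\in\mathcal C}$.

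This direction is interpolated by $u=(\psi_n-\psi_{\mathcal C})u_1$, where $u_1$ is the function in the proof of Lemma 3 for the single set $\mathcal C$ and $\varrho=1$. The support of $u$ has volume at most $CN$, and its derivatives of orders $0,\dots,d+1$ are bounded by $C_\psi Nr\epsilon_n$. Comparing with the unwrapped vector $Y$ and using (8), (10), (11) and (13), we get
$$\mathbb E(S^\psi_{\mathcal C}-\psi_{\mathcal C}S_{\mathcal C})^2\le C\|u\|_\rho^2\le C_\psi N^3r^2\epsilon_n^2. \tag{21}$$
The remainder vanishes unless $\psi_i\ne0$ for some $i\in\mathcal C$. The expected number of such indices is $O(n|H|)$. By (14), the expected sum of (21) over clusters is $o(n|H|)$ for fixed $\sigma$.

Given the design and $\mathcal S$, the cluster scores are independent and centered. Also $\psi_{\mathcal C}^2\le\sum_{i\in\mathcal C}\psi_i^2$, and
$$\mathbb E\sum_i\psi_i^2\sim n|H|f(x_0)\int\psi^2.$$
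Jensen's inequality in (20), together with (14) and (16), gives
$$J_n\le e^{-\Lambda}\Big(\sum_{N\ge1}C^Nr^{d(N-1)}p^N\Big)\mathbb E\sum_i\psi_i^2+o(n|H|).$$
The series is $O(p)$, because $r^dp\to0$. By (3), (11) and (13), condition (15) holds with $\Lambda=\lambda(\rho)\sigma^2-(\log\sigma)^{19}$. This proves the first assertion.

**Step 5. The exact constant.** Assume (B5). Lemma 1 and (11) give
$$\Gamma[q]\ge\sigma^2-1+\sigma(M(q)-1)_+\qquad(\bar q\ne0). \tag{22}$$
So (15) holds with $\Lambda=\sigma^2-1-s$, and (16) becomes
$$\mathbb ES_{\mathcal C}^2\le C^Np^{-2}e^{-\sigma^2}. \tag{23}$$

We now add to (20) a term with conditional mean zero. For $i\in\mathcal G$, put
$$g_i=\frac{P_{\mathcal S\cup\{i\}}(\theta)}{P_{\mathcal S\setminus\{i\}}(\theta)},\qquad\zeta_i=\frac{\mathbf 1_{\{i\notin\mathcal S\}}}{1-p}-\frac{\mathbf 1_{\{i\in\mathcal S\}}}{p\,g_i}.$$
Given the design, $\theta$ and the other coins, the probabilities of $i\notin\mathcal S$ and $i\in\mathcal S$ are proportional to $1-p$ and $pg_i$. Hence $\mathbb E[\zeta_i\mid\theta]=0$.

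Erasing $i$ integrates $\theta_i$ out of the density. Thus, for $i\in\mathcal S$, $g_i$ is the conditional density of $\theta_i$ given the rest of its cluster. It is an even function of $\theta_{\mathcal C}$. It is at least $1/4$, because $\theta_i$ contains independent noise with density $g$.

Let $\kappa=2e^{-\Gamma(0)/2}$, where $\Gamma(0)=\sigma^2-\sigma^{-2}$. Add $\kappa\sum_{i\in\mathcal G}\psi_i\zeta_i\sin\theta_i$ inside (20). The score is then the conditional expectation, given $\theta$, of
$$\frac\kappa{1-p}\sum_{i\notin\mathcal S}\psi_i\sin\theta_i+\sum_{\mathcal C}U^\psi_{\mathcal C},\qquad U^\psi_{\mathcal C}=S^\psi_{\mathcal C}-\frac\kappa p\sum_{i\in\mathcal C\cap\mathcal G}\frac{\psi_i\sin\theta_i}{g_i}.$$
Given the design and $\mathcal S$, these summands are independent. They are odd functions of symmetrically distributed variables, so they are centered. Therefore
$$J_n\le\frac{\kappa^2}{2(1-p)}\,\mathbb E\sum_i\psi_i^2+\mathbb E\sum_{\mathcal C}(U^\psi_{\mathcal C})^2. \tag{24}$$
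The first coefficient is $(2+o(1))e^{-\sigma^2}$. It remains to show that the second term is negligible.

Let $U_{\mathcal C}$ denote $U^\psi_{\mathcal C}$ with every $\psi_i$ replaced by one. Using (14), (21), $g_i\ge1/4$ and $|\psi_i-\psi_{\mathcal C}|\le C_\psi Nr\epsilon_n$, the last term of (24) is at most
$$2\,\mathbb E\sum_{\mathcal C}\psi_{\mathcal C}^2U_{\mathcal C}^2+o(n|H|).$$

By (23), every cluster satisfies $\mathbb EU_{\mathcal C}^2\le C^Np^{-2}e^{-\sigma^2}$. By (14), clusters with at least three points, or with two crowded points, contribute at most $e^{-\sigma^2}\mathbb E\sum_i\psi_i^2$ times
$$\sum_{N\ge3}C^Nr^{d(N-1)}p^{N-2}+Cr^dp^4=O(r^{-d}).$$

The remaining clusters consist of one or two isolated points. Their densities are
$$P_{\mathcal C}(\theta)=\sum_{q\in\mathbb Z^{\mathcal C}}p^{-|\mathrm{supp}\,q|}e^{-\Gamma[q]/2}e^{\mathrm iq^\top\theta}.$$
By (12), both $P_{\mathcal C}$ and $g_i$ equal $1+O(e^{-\sigma/3})$, uniformly. Applying $-\sum_i\partial_i$ removes the terms with $\bar q=0$, and (22) bounds the others with $M(q)\ge2$. Thus
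$$-\sum_{i\in\mathcal C}\partial_iP_{\mathcal C}=\frac\kappa p\sum_{i\in\mathcal C}\sin\theta_i+O(e^{-\sigma^2/2-\sigma/3}).$$
The main terms in $U_{\mathcal C}$ cancel, leaving $|U_{\mathcal C}|\le Ce^{-\sigma^2/2-\sigma/4}$.

Altogether, (24) allows $I(\sigma)=\{2+O(r^{-d})\}e^{-\sigma^2}$. ∎

### A.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Lemma 2 gives $\limsup\sigma^{-2}\log V_+\le\lambda(\rho)$, and the assertion about pattern estimators. Under (B3), $\lambda(\rho)=0$ by Proposition 1, and (9) is the matching lower bound. Under (B4), Proposition 2 and (7) give, for large $\sigma$,
$$V_-(\sigma)\ge c\exp\{\lambda(\rho)\sigma^2-(\log\sigma)^{19}\}.\qquad∎$$

*Proof of Theorem 2.* For large $\sigma$, Proposition 2 and (7) give $V_-\ge ce^{\sigma^2}$. For bounded $\sigma$, (9) gives $V_-\ge c\sinh\sigma^2$. Part (a) follows from (5).

For part (b), take a nonzero $\psi\in C_c^\infty$. In the submodel $m_t$, the target $m_H$ is affine in $t$ with slope $\beta=\int K\psi$. Apply (6) with $b=b_n/\|\psi\|_\infty$, so that $b^{-2}=o(n|H|)$. By Proposition 2, the limit inferior over $n$ in the theorem is at least
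$$\frac{(\int K\psi)^2}{\nu_0\int\psi^2}\cdot\frac1{I(\sigma)V_0(\sigma)}.$$
The second factor tends to one as $\sigma\to\infty$, by (5). The first tends to one as $\psi\to K$ in $L^2$. ∎
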